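# THE EXACT COST OF HYPERPARAMETER TUNING IN ONLINE REINFORCEMENT LEARNING WITH SHARED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning a reinforcement learning (RL) algorithm over $M$ configurations is known to multiply its sample complexity by about $M/2$ in the worst case, provided the configurations share no data. We remove this restriction and determine the cost of tuning, including its leading constant, for every choice of the policy classes with which the configurations explore. Matching the best configuration trained for $n$ episodes takes $(1+o(1))\Gamma n$ episodes. Here $\Gamma/M$ is the largest probability with which a single episode can identify the configuration that produced it. A black-box tuner attains this cost. No tuner improves on it, even with a simulator and the code of every agent. At high confidence, the same cost holds for online tuners in rank-two MDPs that random play covers within a factor of four. For randomized exploration rules such as $\epsilon$-greedy, we find a phase transition: sharing saves asymptotically nothing until $\ln M$ exceeds the horizon times the Shannon capacity of the rule.

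## 1 INTRODUCTION

Hyperparameter optimization (HPO) is statistically cheap in supervised learning because all configurations can train on one dataset. In online RL, each configuration decides which data it sees. A grid over $m$ hyperparameters has $M=\exp(\Theta(m))$ points, so running them separately is expensive.

Anonymous (2027, Theorem 3.6) made this concern precise for *algorithm-agnostic* tuners. These divide $T$ episodes among the base agents, share nothing between them, and return one agent's output. On some MDP, such a tuner matches the best agent trained for $2T/M$ episodes with probability at most $1/2+1/M$.

The restriction on the tuner is essential to that proof. Its hard MDPs are deterministic bandits with $M+1$ arms, which a tuner choosing its own actions solves in $M$ episodes. This leaves a basic question open:

*What does HPO cost when the tuner may collect and reuse data in any way it likes?*

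We answer with a quantity $\Gamma\in[1,M]$ that depends only on how the configurations explore.

- **Exact cost.** An overhead of $\Gamma$ is achievable (Theorem 3.4). It is also necessary for every tuner, at every confidence level (Theorem 3.5). The case $\Gamma=M$ extends the earlier theorem to unrestricted tuners and replaces its constant $2$ by any constant above $1$ (Corollary 3.6).
- **Coverage does not lower the cost.** The overhead $\Gamma$ persists in rank-two MDPs where random play covers every policy's state distribution (Theorem 3.8).
- **When sharing pays.** For exploration rules that constrain each action distribution, we compute the exponential growth rate of $\Gamma$ (Theorem 4.2).

All proofs are in the appendix.

## 2 RELATED WORK

Online model selection studies meta-algorithms that allocate rounds among base learners (Agarwal et al., 2017; Dann et al., 2024). General guarantees are polynomial in $M$, although logarithmic dependence is possible in structured bandit problems (Luo et al., 2022). The lower bound of Marinov & Zimmert (2021) concerns the complexity of the best learner, whereas ours concerns the cost of training many learners together.

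Practical tuners already reuse experience, through importance weighting (Paul et al., 2019) or a common replay buffer (Franke et al., 2021). Reusing random trajectories across policies goes back to Kearns et al. (1999). Li et al. (2011) and Mandel et al. (2016) simulate learning algorithms on logged data by rejection sampling, and our tuner uses their idea.

The closest theory concerns selection among *fixed* policies. Tree constructions give hardness exponential in the horizon (Krishnamurthy et al., 2016). Jia et al. (2023) characterize the problem with a simulator through spanning capacity, a relative of $\Gamma$ for deterministic policies; see also arXiv:2612.24588 for the online case. Tuning also requires training the candidates. In the MDPs of Theorem 3.5, selecting among $M$ trained policies costs only $O(\log M)$ episodes at fixed accuracy. Theorem 3.8 adapts the device of hiding a latent state behind a random decoder (Sekhari et al., 2021; Foster et al., 2022; Krishnamurthy et al., 2025).

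The quantity $\Gamma$ comes from universal prediction. It is a Shtarkov sum (Shtarkov, 1987), in the contextual form of Liu et al. (2024), whose minimax predictor serves as our behavior policy. Its interpretation through guessing is familiar from maximal leakage (Issa et al., 2020). Our contribution is to prove that this quantity is the exact cost of tuning.

## 3 THE STATISTICAL COST OF HPO WITH SHARED DATA

We consider episodic MDPs with countably many states, actions $\{0,\dots,A-1\}$ with $A\ge2$, horizon $H$, and total reward in $[0,1]$. A trajectory includes the final state reached after step $H$. Each state shows a *feature* in a countable set $\mathcal X$, and may show other information too.

An *exploration policy* maps the features and actions so far, $(x_1,a_1,\dots,x_h)$, to a distribution over actions. Let $\Theta$ be the set of configurations, and write
$$M=|\Theta|,\qquad D=\min\{M,A^H\}.$$

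**Definition 3.1 (Base agent).** Configuration $\theta$ has a nonempty class $\Pi_\theta$ of exploration policies and a budget $n_\theta\ge1$. Before each episode, its agent chooses a policy in $\Pi_\theta$ using its past trajectories and private randomness. After $n_\theta$ episodes it outputs an arbitrary policy $\hat\pi_\theta$.

**Definition 3.2 (Unrestricted tuner).** An unrestricted tuner knows the agents and the family of possible MDPs. It interacts for $T$ episodes in any manner and outputs any policy $\hat\pi$. A tuner *with a simulator* may also sample a transition and reward at any state-action pair, at the price of one episode.

A *feature tree* $\mathbf x$ assigns a feature to every action sequence of length less than $H$. We call the sequences of length $H$ *leaves*. Let $\pi(\mathbf a\mid\mathbf x)$ be the probability that $\pi$ reaches the leaf $\mathbf a$ when its features come from the tree.

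**Definition 3.3 (Shared budget).** Define
$$N=\sup_{\mathbf x}\ \sup_{(\pi_\theta\in\Pi_\theta)_{\theta\in\Theta}}\ \sum_{\mathbf a}\max_{\theta\in\Theta}\ n_\theta\,\pi_\theta(\mathbf a\mid\mathbf x). \tag{1}$$
Let $\Gamma$ be the value of (1) when all $n_\theta=1$. Thus equal budgets $n_\theta=n$ give $N=\Gamma n$.

We have $1\le\Gamma\le D$. If $\theta$ is uniform and $\pi_\theta$ produces one leaf, the best guess of $\theta$ is correct with probability $\frac1M\sum_{\mathbf a}\max_\theta\pi_\theta(\mathbf a\mid\mathbf x)$. This gives the interpretation of $\Gamma/M$ in the abstract.

### 3.1 A Tuner That Shares Episodes

For a history $\tau=(x_1,a_1,\dots,x_h,a_h)$, let $\pi(\tau)$ be the product of the action probabilities of $\pi$ along $\tau$. Given policies $\pi_\theta$ and weights $n'_\theta$, set
$$W_H(\tau)=\max_\theta n'_\theta\pi_\theta(\tau),\qquad W_{h-1}(\tau)=\sup_{x}\sum_a W_h(\tau,x,a),\qquad \mu(a\mid\tau,x)\propto W_h(\tau,x,a). \tag{2}$$
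If the normalizer is zero, $\mu$ is arbitrary.

> **Algorithm 1** HPO via Shared Episodes
>
> 1. **Input:** the agents, accuracy $\epsilon$, slack $\eta$.
> 2. Set $n'_\theta=(1+\eta)n_\theta+4\ln(2/\eta)/\eta$. Let $N'$ be the value of (1) for these weights.
> 3. **Repeat** $\lceil N'\rceil$ times:
>    - Compute $\mu$ from the agents' current policies by (2), and play it for one episode with history $\tau$.
>    - Give the full trajectory to each unfinished agent $\theta$ with probability $n'_\theta\pi_\theta(\tau)/(N'\mu(\tau))$.
> 4. Estimate the values of the finished agents' outputs to accuracy $\epsilon/2$, and return the best.

An agent is finished once it has received $n_\theta$ trajectories. Its last exploration policy then remains in (2).

**Theorem 3.4 (PAC guarantee with shared data).** *For $\epsilon,\eta\in(0,1)$, Algorithm 1 uses at most*
$$(1+\eta)N+O\!\left(D\log\frac{2M}{\eta}\cdot\Big(\frac1\eta+\frac1{\epsilon^2}\Big)\right)$$
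*episodes. On every MDP, for every $\theta$ and $v$,*
$$\Pr\big(V^{\hat\pi}\ge v-\epsilon\big)\ \ge\ \Pr\big(V^{\hat\pi_\theta}\ge v\big)-\eta,$$
*where $\hat\pi_\theta$ is the output of agent $\theta$ run alone.*

The second term in the episode count does not grow with the training budgets.

### 3.2 The Lower Bound for Unrestricted Tuners

Our main result shows that the leading term cannot be improved, whatever the exploration classes are.

**Theorem 3.5 (The shared budget is necessary).** *Fix any classes $(\Pi_\theta)$, any $\delta,\eta\in(0,1)$, and any budgets with $N\ge25D\ln(1/\delta)/\eta^2$. There are agents with these classes and budgets, and a finite family of MDPs with $V^\star=1$, such that:*

1. *On each MDP in the family, some agent outputs an optimal policy with probability at least $1-\delta$.*
2. *For every $T\le N$ and every unrestricted tuner, even with a simulator, some MDP in the family has*
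$$\Pr\big(V^{\hat\pi}>\tfrac12+\eta\big)\ \le\ 1-\delta^{T/N}+\eta. \tag{3}$$

If $T/N$ is bounded below one and $\eta$ is small, the right side of (3) is less than $1-\delta$. So the optimal budget is $(1+o(1))N$ as $N/(D\log 2M)\to\infty$, with slack $\epsilon,\eta$ tending to zero sufficiently slowly.

An additive cost of order $D$ is also necessary. Let $D$ agents ignore their data and output distinct action sequences, of which a random one earns reward one and the rest zero. Any tuner then exceeds value $1/2$ with probability at most $(T+1)/D$. At small constant slack, the cost is therefore $N+D$ up to a logarithmic factor, for *all* budgets.

To compare with Anonymous (2027), let $\epsilon_{\mathcal M,\theta}(n,\delta)$ be the optimality gap that agent $\theta$ guarantees on $\mathcal M$ with probability $1-\delta$ after $n$ episodes.

**Corollary 3.6 (The full factor $M$).** *Fix $c>1$ and $\eta>0$. Let $M\ge2$, and let $T/M$ exceed a constant depending only on $c$ and $\eta$. There are $M$ agents and a family of MDPs with two actions and horizon $\lceil\log_2M\rceil$ such that no unrestricted tuner satisfies*
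$$V^\star_{\mathcal M}-V^{\hat\pi}_{\mathcal M}\le\min_\theta\epsilon_{\mathcal M,\theta}\big(\lfloor cT/M\rfloor,\tfrac12\big)$$
*with probability greater than $1-2^{-1/c}+\eta$ on every MDP in the family.*

For small $\eta$, this probability is below $1/2$ whenever $c>1$. At $c=2$ it is below $0.3$, compared with the earlier $1/2+1/M$. The construction also bounds regret, the sum of the optimality gaps of the policies played.

**Corollary 3.7 (Regret lower bound).** *Suppose $\Gamma n\ge62500D$. There are agents that explore within $\Pi_\theta$ and then commit to a policy, and a family of MDPs, with the following properties. On each MDP, some agent has expected regret at most $n$ over any number of episodes. Every unrestricted tuner has expected regret at least $\Gamma n/4$ over its first $\lceil\Gamma n\rceil$ episodes on some MDP.*

Algorithm 1 reuses whole episodes. One might expect a replay buffer, which reuses individual transitions, to do better when it covers the state space. In the worst case it does not. Let $d_h^{\rm unif}$ be the state distribution at step $h$ under uniformly random actions.

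**Theorem 3.8 (The cost persists under coverage).** *Fix any classes $(\Pi_\theta)$ and $\eta\in(0,1)$. There is $\epsilon>0$ such that, for every sufficiently large common budget $n$, there are agents and a finite family of MDPs with these properties:*

1. *Every transition kernel has rank at most two and satisfies $P_h(s'\mid s,a)\le4\,d^{\rm unif}_{h+1}(s')$. The only reward is one bit at step $H$, and the final state is uninformative.*
2. *On each MDP, some agent attains value $1/2+2\epsilon$ with probability at least $1-\eta$.*
3. *For every unrestricted tuner without a simulator, some MDP has*
$$\Pr\big(V^{\hat\pi}>\tfrac12+\epsilon\big)\le \frac{T}{\Gamma n}+\eta .$$

*If the exploration policies ignore features, one may take $\epsilon=1/8$.*

## 4 SHARING-AWARE EVALUATION FOR ONLINE RL

Anonymous (2027) charges an algorithm $M$ times the sample complexity of its best configuration. Section 3 gives the corresponding charge when sharing is allowed.

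**Definition 4.1 (Shared sample complexity).** If the best configuration reaches a target value in $n$ episodes, the shared sample complexity of the algorithm is $\Gamma n$.

### 4.1 Use Case I: Which Hyperparameters Are Expensive?

The number of hyperparameters does not determine $\Gamma$. Take two actions and one scalar hyperparameter with $M$ distinct rational values.

- If all configurations use the same fixed exploration policy, then $\Gamma=1$, as in supervised learning.
- If configuration $\theta$ plays action $1$ independently with probability $\theta$, then Stirling's formula gives $\Gamma\le\sum_k\binom Hk(\frac kH)^k(1-\frac kH)^{H-k}=O(\sqrt H)$, however fine the grid.
- If configuration $\theta$ plays $\mathbf 1\{x\ge\theta\}$ on rational features, a binary search tree gives $\Gamma=\min\{M,2^H\}$.

### 4.2 Use Case II: When Does Sharing Pay?

Let $\mathcal P$ be a finite set of action distributions, such as the $A$ distributions used by an $\epsilon$-greedy rule. For $\alpha>1$, its Rényi capacity is
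$$C_\alpha=\min_q\max_{p\in\mathcal P}\frac1{\alpha-1}\ln\sum_ap(a)^\alpha q(a)^{1-\alpha}.$$
Its Shannon capacity is $C_1=\min_q\max_{p\in\mathcal P}\mathrm{KL}(p\|q)$.

**Theorem 4.2 (Phase transition at capacity).** *Let each $\Pi_\theta$ consist of all policies whose action distributions lie in the convex hull of $\mathcal P$. For every $\alpha>1$,*
$$\Gamma\le M^{1/\alpha}e^{(1-1/\alpha)HC_\alpha}. \tag{4}$$
*Now let $M=\lceil e^{RH}\rceil$ with $R>0$, and let $H\to\infty$. If $R<C_1$, then $\Gamma/M\to1$. If $R>C_1$, then*
$$\frac{\ln\Gamma}{H}\ \to\ \inf_{\alpha>1}\Big\{\frac R\alpha+\Big(1-\frac1\alpha\Big)C_\alpha\Big\}\ <\ R .$$

For two actions and exploration rate $0.1$, the capacity is about $0.71$ bits per step. Sharing therefore gives no asymptotic worst-case saving until there are about $0.71H$ binary hyperparameters.

The proof also gives a behavior policy that attains the overhead (4) with $O(MA)$ arithmetic operations per step. The same argument covers agents that stay near a common reference policy.

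**Proposition 4.3.** *Suppose every exploration policy gives each action between $1-\kappa$ and $1+\kappa$ times its probability under a common reference exploration policy. Then $\Gamma\le\exp(\kappa\sqrt{2H\ln M})$.*

For such agents, $m$ hyperparameters cost a factor of at most $\exp(O(\kappa\sqrt{Hm}))$ in training episodes.

## 5 CONCLUSION AND DISCUSSION

The multiplicative cost of HPO in RL survives data sharing, and its exact value is the Shtarkov sum of the exploration policies. Splitting the budget equally is asymptotically optimal among all tuners precisely when one episode can reveal which configuration is acting. To make tuning cheaper in the worst case, an algorithm's configurations must explore alike.

## REFERENCES

A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

Anonymous. The cost of hyperparameter tuning in online reinforcement learning. Submitted to *ICLR*, 2027.

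S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.

M. Bondaschi, M. Gastpar. Alpha-NML universal predictors. *ISIT*, 2022.

C. Dann, C. Gentile, A. Pacchiano. Data-driven online model selection with regret guarantees. *AISTATS*, 2024.

G. Dueck, J. Körner. Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Inf. Theory*, 1979.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

J. Franke, G. Köhler, A. Biedenkapp, F. Hutter. Sample-efficient automated deep reinforcement learning. *ICLR*, 2021.

I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

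M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

L. Li, W. Chu, J. Langford, X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

Z. Liu, I. Attias, D. Roy. Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *NeurIPS*, 2024.

H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. *COLT*, 2022.

T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

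T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

M. Mosonyi, T. Ogawa. Strong converse exponent for classical-quantum channel coding. *Commun. Math. Phys.*, 2017.

S. Paul, V. Kurin, S. Whiteson. Fast efficient hyperparameter tuning for policy gradient methods. *NeurIPS*, 2019.

A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

C. Shannon. A mathematical theory of communication. *Bell Syst. Tech. J.*, 1948.

Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

## A PROOF OF THEOREM 3.4

**Step 1: The acceptance probabilities are valid.** A feature tree chooses its feature separately at each node. Unrolling (2) therefore expresses $W_0$ as the supremum over trees of the sum of $W_H$ over leaves. Hence $W_0\le N'$.

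Let $\tau$ be a complete history with $W_H(\tau)>0$, and let $\tau_h$ denote its prefixes. The normalizer of $\mu$ at step $h$ is positive and at most $W_{h-1}(\tau_{h-1})$. So
$$\mu(\tau)\ge\prod_{h=1}^H\frac{W_h(\tau_h)}{W_{h-1}(\tau_{h-1})}=\frac{W_H(\tau)}{W_0}\ge\frac{n'_\theta\pi_\theta(\tau)}{N'}.$$
If $W_H(\tau)=0$, then $\pi_\theta(\tau)=0$ and the resulting bound is trivial.

**Step 2: Each agent is simulated exactly.** The trajectory laws $P^{\pi_\theta}$ and $P^\mu$ have the same transition and reward factors, so their likelihood ratio is $\pi_\theta(\tau)/\mu(\tau)$. Conditionally on the entire past, for any set $E$ of trajectories,
$$\Pr(\text{agent }\theta\text{ receives a trajectory in }E)=\frac{n'_\theta}{N'}\,P^{\pi_\theta}(E).$$
Thus, until the agent finishes, it receives trajectories independently at rate $n'_\theta/N'$. Its policy does not change between receipts, and each received trajectory has the law of that policy. If the loop ran forever, the agent's output would have exactly its standalone distribution.

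**Step 3: The agent finishes in time.** Put $y=n'_\theta-n_\theta$. Then $y\ge\eta n_\theta$, which gives $n'_\theta\le2y/\eta$. Also $y\ge4\ln(2/\eta)/\eta$. By the Chernoff bound, a binomial variable with mean at least $n'_\theta$ falls below $n_\theta$ with probability at most
$$\exp\big(-y^2/(2n'_\theta)\big)\le\exp(-\eta y/4)\le\eta/2.$$
Since (1) is subadditive and homogeneous in the weights, $N'\le(1+\eta)N+4D\ln(2/\eta)/\eta$.

**Step 4: Validation.** By Hoeffding's inequality, $O(\log(2M/\eta)/\epsilon^2)$ fresh trajectories per candidate make all estimates $\epsilon/2$-accurate with probability $1-\eta/4$. If $M\le A^H$, collect them directly.

Otherwise, play uniformly at random. Keep each trajectory for a candidate with probability equal to the product of that candidate's action probabilities. As in Step 2, this yields exact samples at rate $A^{-H}$. By Chernoff and union bounds, $O(A^H\log(2M/\eta)/\epsilon^2)$ episodes supply enough samples for every candidate with probability $1-\eta/4$.

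So, except with probability $\eta$, agent $\theta$ finishes and the returned policy is at most $\epsilon$ worse than its output. ∎

## B PROOF OF THEOREM 3.5

Let $\lambda=\ln(1/\delta)$ and $\zeta=\eta/5$, so that $N\ge D\lambda/\zeta^2$.

**Step 1: Partitioning the leaves.** Choose a tree $\mathbf x$ and policies $\pi_\theta$ for which the sum in (1) is at least $(1-\zeta)N$. Assign each leaf to one maximizing configuration. Let $B_\theta$ be the set of leaves assigned to $\theta$, and put
$$m_\theta=n_\theta\,\pi_\theta(B_\theta\mid\mathbf x).$$
Then $\sum_\theta m_\theta\ge(1-\zeta)N$, and at most $D$ terms are nonzero.

Let $G=\{\theta:m_\theta\ge\lambda/\zeta\}$. Configurations outside $G$ contribute at most $D\lambda/\zeta\le\zeta N$ to the sum. Hence
$$Z:=\sum_{\theta\in G}m_\theta\ge(1-2\zeta)N.$$
For $\theta\in G$, set $p_\theta=\lambda/m_\theta\le\zeta$.

**Step 2: The MDPs.** Let $K$ be a large integer. For $\theta\in G$ and a table $b:[K]\to\{0,1\}$, define $\mathcal M_{\theta,b}$ as follows.

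- An episode starts with a uniformly random $z\in[K]$.
- The state at step $h$ is $(z,a_1,\dots,a_{h-1})$. Its feature is $\mathbf x(a_1,\dots,a_{h-1})$.
- The only reward is $\mathbf 1\{a_1=b(z)\}$, paid at step 1.
- If the leaf lies in $B_\theta$, the final state displays the whole table $b$ with probability $p_\theta$. In every other case it is blank.

All these MDPs have the same state space and $V^\star=1$.

**Step 3: The agents.** Agent $\theta$ always explores with $\pi_\theta$. If it sees the table, it outputs a policy with $a_1=b(z)$.

On $\mathcal M_{\theta,b}$, each of its episodes displays the table with probability $p_\theta m_\theta/n_\theta=\lambda/n_\theta$. It therefore fails with probability at most $(1-\lambda/n_\theta)^{n_\theta}\le\delta$. This proves part 1.

**Step 4: A reference experiment.** Fix a tuner and draw $b$ uniformly. Let $\Pr_\theta$ describe its run on $\mathcal M_{\theta,b}$. Let $\Pr_0$ describe its run on the MDP with the same rewards whose final state is always blank.

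Under $\Pr_0$, each episode or simulator call reads at most one entry of $b$. Given the transcript and the tuner's randomness, the unread entries are independent fair bits. The value
$$V^{\hat\pi}=\frac1K\sum_z\hat\pi\big(a_1=b(z)\mid z\big)$$
thus has conditional mean at most $1/2+T/K$ and conditional variance at most $1/K$. Let $F$ be the event $V^{\hat\pi}\le1/2+\eta$. By Chebyshev's inequality, we can fix $K$, depending only on $N$ and $\eta$, so that $\Pr_0(F)\ge1-\zeta$ for every tuner and every $T\le N$.

**Step 5: Change of measure.** Let $J_\theta$ count the final transitions sampled at leaves in $B_\theta$, whether in episodes or in simulator calls. The sets $B_\theta$ are disjoint, so $\sum_\theta J_\theta\le T$.

For a transcript in which the table is never displayed, the likelihood under $\Pr_\theta$ is $(1-p_\theta)^{J_\theta}$ times its likelihood under $\Pr_0$. Using $1-p\ge e^{-p/(1-\zeta)}$ for $0\le p\le\zeta$, we get
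$$\Pr\nolimits_\theta(F)\ \ge\ \mathbb E_0\big[\mathbf 1_F(1-p_\theta)^{J_\theta}\big]\ \ge\ \mathbb E_0\exp\Big(-\frac{\lambda J_\theta}{(1-\zeta)m_\theta}\Big)-\zeta.$$

**Step 6: Averaging.** Give $\theta$ the weight $m_\theta/Z$, and put $y=\lambda T/N$. Jensen's inequality gives
$$\sum_{\theta\in G}\frac{m_\theta}Z\Pr\nolimits_\theta(F)\ \ge\ \exp\Big(-\frac{\lambda T}{(1-\zeta)Z}\Big)-\zeta\ \ge\ e^{-y/(1-3\zeta)}-\zeta.$$
Since $ye^{-y}\le1/e$ and $\zeta\le1/5$,
$$e^{-y/(1-3\zeta)}\ge e^{-y}-\frac{3\zeta}{1-3\zeta}\,ye^{-y}\ge e^{-y}-3\zeta.$$
Therefore
$$\sum_{\theta\in G}\frac{m_\theta}Z\Pr\nolimits_\theta(F)\ \ge\ \delta^{T/N}-\eta. \tag{5}$$
Some pair $(\theta,b)$ has failure probability at least this average, which proves part 2. ∎

## C PROOFS OF COROLLARIES 3.6 AND 3.7

**Corollary 3.6.** Let each $\Pi_\theta$ consist of one fixed binary action sequence, with distinct sequences for distinct $\theta$. Then $\Gamma=D=M$.

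We may assume $\eta<1$. Apply Theorem 3.5 with $n_\theta=\lfloor cT/M\rfloor$, $\delta=1/2$, and slack $\eta/2$. As $T/M\to\infty$, its hypotheses hold and $T/N\to1/c$, uniformly in $M$. By part 1, the benchmark gap is zero, so the tuner must output a policy of value one. Inequality (3) gives the claim. ∎

**Corollary 3.7.** Use Appendix B with $n_\theta=n$, $\delta=1/e$, and $\eta=1/50$. Let each agent commit as soon as it sees the table. On $\mathcal M_{\theta,b}$, agent $\theta$ waits $n$ episodes in expectation and incurs no regret afterwards.

The policy that a tuner plays in episode $t+1$ can be viewed as its output after $t$ episodes. The prior in (5) does not depend on $t$. Under this prior, the tuner's expected regret is at least
$$\sum_{t=0}^{\lceil N\rceil-1}\big(\tfrac12-\eta\big)\big(e^{-t/N}-\eta\big)\ \ge\ \big(\tfrac12-\eta\big)\big(1-e^{-1}-2\eta\big)N\ \ge\ N/4 .$$
Some MDP attains at least this average. ∎

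## D PROOF OF THEOREM 3.8

Let $\zeta=\eta/10$. We may assume $T\le\Gamma n$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over tuners.

**Step 1: Parameters.** Choose a tree and policies such that the numbers $g_{\mathbf a}=\max_\theta\pi_\theta(\mathbf a\mid\mathbf x)$ sum to at least $(1-\zeta)\Gamma$. From now on, consider only leaves with $g_{\mathbf a}>0$. Each is *owned* by one maximizing configuration.

Let $\tau_{\mathbf a}$ be the sequence of feature-action pairs leading to $\mathbf a$. An episode with exactly this sequence is an *$\mathbf a$-episode*. Let $X_h$ be the finite set of features that the tree uses at step $h$. Define
$$\rho=\prod_{h=1}^H|X_h|^{-1},\qquad \epsilon=\rho/8,\qquad k_{\mathbf a}=\lfloor(1-\zeta)\rho ng_{\mathbf a}\rfloor,\qquad t=\lceil\sqrt n\rceil .$$
If the policies ignore features, use a constant tree, so that $\rho=1$.

**Step 2: The MDPs.** An instance consists of a leaf $\mathbf a$, a nonzero vector $\sigma\in\mathbb F_2^{k_{\mathbf a}}$, and a permutation $\psi$ of $\{0,1\}\times[n^3]$. It maintains a latent bit, starting from $w_1=0$.

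- The state at step $h$ shows a fresh uniform feature $x_h\in X_h$ and a tag $\psi(w_h,u_h)$, where $u_h$ is fresh and uniform in $[n^3]$.
- The state at step $H$ also shows a fresh uniform vector $z\in\mathbb F_2^n$.
- If the feature and the chosen action equal the $h$-th pair of $\tau_{\mathbf a}$, then $w_{h+1}=w_h$. Otherwise $w_{h+1}$ is a fresh fair bit.
- The reward at step $H$ is $\langle\sigma,z\rangle\oplus w_{H+1}$, where the inner product uses the first $k_{\mathbf a}$ coordinates of $z$. The final state is blank.

For fixed $\psi$, the tag determines $w_h$, so this is an MDP. The next state depends on the current state and action only through $w_{h+1}$, so the rank is at most two. Under uniform actions, each value of $w_{h+1}$ has probability at least $(1-1/A)/2\ge1/4$. This proves part 1.

**Step 3: The agents.** Agent $\theta$ plays $\pi_\theta$ for $n$ episodes. For each leaf $\mathbf a'$ it owns, it forms the linear system $\langle\sigma',z\rangle=\text{reward}$ from its $\mathbf a'$-episodes, with $k_{\mathbf a'}$ unknowns. It chooses a leaf whose system is consistent, together with a solution $\sigma'$. If there is none, its output is arbitrary.

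The output policy follows the chosen leaf for $H-1$ steps. It then plays the leaf's last action if $\langle\sigma',z\rangle=1$, and a different action otherwise.

Consider the owner of the true leaf $\mathbf a$. For each leaf $\mathbf a'$ it owns, the number of $\mathbf a'$-episodes is binomial with mean $\rho ng_{\mathbf a'}$. With probability $1-o(1)$, each of these counts is at least $k_{\mathbf a'}+t$. Given this:

- For $\mathbf a'\ne\mathbf a$, the rewards are fair bits independent of the vectors $z$. The system is consistent with probability at most $2^{-t}$.
- For $\mathbf a$, the vector $\sigma$ is a solution. The vectors $z$ are uniform because $\pi_\theta$ ignores them. By a union bound, another solution exists with probability at most $2^{-t}$.

So the agent recovers $(\mathbf a,\sigma)$ with probability $1-o(1)$. Its policy then earns $3/4$ on average when all features match $\tau_{\mathbf a}$, which has probability $\rho$. Otherwise it earns $1/2$. Its value is $1/2+\rho/4$, proving part 2.

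**Step 4: Making success observable.** After the tuner stops, run $\hat\pi$ for $L=\lceil1/(\zeta\epsilon^2)\rceil$ more episodes. Let $E$ be the event that their average reward exceeds $1/2+\epsilon/2$. By Chebyshev's inequality, on every instance,
$$\Pr(V^{\hat\pi}>1/2+\epsilon)\le\Pr(E)+\zeta. \tag{6}$$

Define a reference experiment $\Pr_0$ of $T+L$ episodes. Features and vectors $z$ are drawn as above. The tags form a uniformly random sequence of distinct values, and all rewards are independent fair bits. Chebyshev's inequality gives $\Pr_0(E)\le\zeta$.

Let $J_{\mathbf a}$ count the $\mathbf a$-episodes. However the actions are chosen, an episode's features follow the tree with probability $\rho$. Hence
$$\mathbb E_0\sum_{\mathbf a}J_{\mathbf a}\le\rho(T+L). \tag{7}$$

**Step 5: Coupling.** Let $\Pr_{\mathbf a}$ describe the run with leaf $\mathbf a$ and uniformly random $\sigma$ and $\psi$. For now we allow $\sigma=0$, which has probability $o(1)$.

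Reveal the values of $\psi$ only as they are needed. There are $O(n)$ draws $u_h$ from a set of size $n^3$, so they are all distinct with probability $1-o(1)$. At a cost of $o(1)$ in total variation, we may therefore replace the tags by a random sequence of distinct values independent of everything else.

After this replacement, the tuner's actions within an episode cannot depend on that episode's latent bits. Any episode other than an $\mathbf a$-episode resamples the latent bit at least once. Its reward is then a fair bit independent of $\sigma$ and of all earlier observations.

Given the transcript, $\sigma$ is thus uniform on the solutions of the equations from earlier $\mathbf a$-episodes. The reward in a new $\mathbf a$-episode is also a fair bit, unless its vector $z$, truncated to $k_{\mathbf a}$ coordinates, lies in the span of the earlier ones.

While there have been at most $k_{\mathbf a}-t$ such episodes, a fresh truncated vector lies in that span with probability at most $2^{-t}$. We take a union bound over *all* $T+L$ episodes, since the tuner sees $z$ before its last action. The total is $o(1)$.

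The run can therefore be coupled with the reference experiment so that they agree unless $J_{\mathbf a}>k_{\mathbf a}-t$, apart from an event of probability $o(1)$. Consequently,
$$\Pr\nolimits_{\mathbf a}(E)\le\zeta+\Pr\nolimits_0(J_{\mathbf a}>k_{\mathbf a}-t)+o(1). \tag{8}$$

**Step 6: Averaging.** For large $n$, every $k_{\mathbf a}-t$ is positive and
$$Z:=\sum_{\mathbf a}(k_{\mathbf a}-t)\ge(1-3\zeta)\rho\Gamma n.$$
Draw $\mathbf a$ with probability $(k_{\mathbf a}-t)/Z$. By (6), (8), Markov's inequality and (7), the tuner's average success probability is at most
$$2\zeta+\frac{\rho(T+L)}{Z}+o(1)\ \le\ \frac T{\Gamma n}+7\zeta+o(1).$$
Conditioning on $\sigma\ne0$ changes this by $o(1)$. For large $n$, some instance in the family therefore satisfies part 3. ∎

## E PROOFS OF THEOREM 4.2 AND PROPOSITION 4.3

**Step 1: Upper bound.** The argument follows Arimoto's (1973) converse. The behavior policy is a sequential version of the $\alpha$-NML predictor of Bondaschi & Gastpar (2022).

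Fix policies $\pi_\theta$, and define
$$S(\tau)=\Big(\sum_\theta\pi_\theta(\tau)^\alpha\Big)^{1/\alpha},\qquad\mu(a\mid\tau,x)\propto S(\tau,x,a).$$
For a history with $S(\tau)>0$, let $\omega_\theta=\pi_\theta(\tau)^\alpha/S(\tau)^\alpha$ and $p_\theta=\pi_\theta(\cdot\mid\tau,x)$. Let $q$ attain the minimum defining $C_\alpha$. Jensen's inequality gives
$$\sum_a\frac{S(\tau,x,a)}{S(\tau)}=\sum_aq(a)\Big(\sum_\theta\omega_\theta\frac{p_\theta(a)^\alpha}{q(a)^\alpha}\Big)^{1/\alpha}\le\Big(\max_\theta\sum_ap_\theta(a)^\alpha q(a)^{1-\alpha}\Big)^{1/\alpha}. \tag{9}$$
The last sum is convex in $p_\theta$, so (9) is at most $e^{(1-1/\alpha)C_\alpha}$.

Since $S(\emptyset)=M^{1/\alpha}$, telescoping yields, for every complete history,
$$\max_\theta\pi_\theta(\tau)\le S(\tau)\le M^{1/\alpha}e^{(1-1/\alpha)HC_\alpha}\mu(\tau).$$
Summing over the leaves of any tree proves (4). For equal budgets, the same inequality lets this $\mu$ replace (2) in Algorithm 1, with the right side of (4) in place of $\Gamma$.

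**Step 2: Lower bound.** Consider the memoryless channel whose input is $p\in\mathcal P$ and whose output is an action drawn from $p$. Let $P_c(H,R)$ be the largest average probability of correct decoding among codes of length $H$ with $\lceil e^{RH}\rceil$ messages. We use two known facts.

- If $R<C_1$, then $P_c(H,R)\to1$ (Shannon, 1948).
- If $R>C_1$, then $-\frac1H\ln P_c(H,R)\to\sup_{\alpha>1}(1-\frac1\alpha)(R-C_\alpha)$, and this limit is positive (Arimoto, 1973; Dueck & Körner, 1979; see Mosonyi & Ogawa, 2017, for this form).

A codeword $(p_1,\dots,p_H)$ defines an admissible exploration policy that plays $p_h$ at step $h$. The guessing interpretation of (1) therefore gives $\Gamma\ge M\,P_c(H,R)$. Together with $\Gamma\le M$ and (4), this proves both limits. ∎

**Proposition 4.3.** We may assume $\kappa>0$. In (9), take $q$ to be the reference action distribution. Under $q$, the variable $Y=p_\theta/q-1$ has mean zero and lies in $[-\kappa,\kappa]$. Hoeffding's lemma gives
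$$\mathbb E_q(1+Y)^\alpha\le\mathbb E_qe^{\alpha Y}\le e^{\alpha^2\kappa^2/2}.$$
Hence $\ln\Gamma\le(\ln M)/\alpha+\alpha\kappa^2H/2$ for all $\alpha>1$. Take $\alpha=\sqrt{2\ln M/(\kappa^2H)}$ if this exceeds one. Otherwise the claim follows from $\Gamma\le M$. ∎

## F SCOPE AND LIMITATIONS

The characterization holds for each collection of exploration classes, but it is a worst case over MDPs and over agents using those classes. Like those of Anonymous (2027), our hard agents are built for the proof, and a particular algorithm on a particular task may be cheaper to tune. The hard MDPs have large state spaces, and their states show information beyond the features used for exploration.

Algorithm 1 needs the agents' action probabilities, and computing (2) may be intractable in general. For regret we prove only a lower bound. The gap between the known regret bounds for online model selection is not addressed here.
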